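# The Constant 2e of ℓ₁ Minimization Is Optimal for Efficient Uniform Recovery of Very Sparse Vectors from Gaussian Measurements, If Planted Sparse Vectors Are Hard to Find

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $m/s\to\infty$, $\ell_1$ minimization recovers all $s$-sparse vectors of length $m$ from $(2e+o(1))\,s\ln(m/s)$ Gaussian measurements, while $\ell_0$ minimization needs only $2s$. We ask whether any efficient algorithm can reduce the constant $2e$. We prove that one call to a decoder with a smaller constant finds a positive, nearly flat, $s$-sparse vector planted in the null space of a Gaussian matrix with $d$ columns and $O(s\ln d)$ rows, where $d$ is a small power of $m$. Known polynomial-time methods for that problem need about $s^2$ rows. If the problem is hard with $O(s\ln d)$ rows, then $2e$ is the exact polynomial-time threshold for uniform recovery when $(\ln m)^4\le s\le m^{o(1)}$. Under the same hypothesis and in the same range, $\ell_1$ minimization has the best error exponent of any efficient homogeneous decoder, for worst-case amplitudes, at every constant between $2$ and $2e$. Under a noisy form of the hypothesis, the noise amplification of every efficient decoder diverges at $2e$. The reduction itself is unconditional and holds for all $s=o(m)$.

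## I. Introduction

In compressed sensing, a vector $x\in\mathbb R^m$ with at most $s$ nonzero entries is estimated from

$$b=Ax+w,\qquad \|w\|\le\epsilon .$$

Throughout, the sensing matrix $A\in\mathbb R^{n\times m}$ has independent $N(0,1)$ entries, and

$$L=\ln(m/s)\to\infty,\qquad n=\lceil 2\alpha sL\rceil$$

for a constant $\alpha>0$. A guarantee is *uniform* if one draw of $A$ serves all sparse vectors. The null space, restricted isometry and spherical section properties all give guarantees of this kind.

Donoho and Tanner [2] showed that $\ell_1$ minimization recovers a typical sparse vector when $\alpha>1$, and all sparse vectors when $\alpha>e$. The intractable $\ell_0$ program recovers all of them when $n\ge2s$. Many nonconvex algorithms were designed to narrow this gap. They include reweighted $\ell_1$ minimization [3] and the successive concave sparsity approximation (SCSA) algorithm of Malek-Mohammadi et al. [1], which gradually deforms the $\ell_1$ norm into the $\ell_0$ norm.

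Proposition 3 of [1] places the uniform guarantee of the concave programs between those of $\ell_1$ and $\ell_0$. Remark 3 of [1] raises the hope of an algorithm with a provably better guarantee than $\ell_1$ minimization. We study how much any efficient algorithm can gain.

### A. Contribution

Remark 3 of [1] singles out the case in which the sparsest solution is one of many $\ell_1$ minimizers, and proposes to search for it among them. We show that a random version of this tie-breaking problem cannot be avoided. Any decoder with a uniform guarantee at some $\alpha<e$ solves it (Theorem 1).

That version is a planted sparse vector problem, or equivalently sparse principal component analysis (PCA) with a negative spike. Our hypothesis is that it has no polynomial-time solution with $O(s\ln d)$ samples. The hypothesis contains no sharp constant and lies well below the roughly $s^2$ samples that known algorithms use. It has three consequences for $(\ln m)^4\le s\le m^{o(1)}$ (Corollary 1).

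- For $\alpha<e$, no polynomial-time decoder recovers all $s$-sparse vectors, even without noise.
- For $1<\alpha<e$, every homogeneous polynomial-time decoder fails, for some list of amplitudes, on at least a fraction $e^{-(J(\alpha)+o(1))sL}$ of its signed arrangements, where
$$J(\alpha)=\alpha\ln\alpha-\alpha+1 .$$
This exponent is attained by $\ell_1$ minimization.
- Under the noisy form of the hypothesis, no polynomial-time decoder has bounded noise amplification for $\alpha\le e$. As $\alpha\downarrow e$, the amplification is at least of order $(\alpha-e)^{-1/2}$.

These statements concern the leading constant, Gaussian matrices and worst-case amplitudes. They do not exclude gains at a fixed ratio $s/m$, or for signals with widely spread amplitudes.

### B. Connections to Previous Work

Reweighting provably improves the typical-signal threshold for certain amplitude distributions [4]. See [5] for a recent study of a log-sum penalty with adaptive smoothing. The NP-hardness of $\ell_0$ minimization [6] concerns worst-case matrices. For Gaussian matrices there are geometric, low-degree, convex and first-order barriers [7]–[10]. They treat a signal drawn independently of the matrix, so they do not reach the range $1<\alpha<e$, where typical signals are easy.

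Negatively spiked sparse PCA was studied by Brennan and Bresler [11]. The closest reductions to ours are those of Kelner et al. [12] and Buhai et al. [13], which use it to show hardness of sparse regression with correlated designs. Gupte et al. [14] obtain hardness for ill-conditioned designs from lattice problems. Ding et al. [15] use negative spikes to study the certification of the restricted isometry property. To our knowledge, no earlier work gives a computational lower bound at the uniform threshold for standard Gaussian matrices.

Several of our tools are borrowed. Planting a structure without changing the law of the instance goes back to [16], [17]. Bandeira, Kunisky and Wein [18] used negative spikes for a computational form of such planting. Perry et al. [19] restricted the norm along the spike in order to control a second moment. The new steps here are the choice of one extra row, which tells the decoder what to look for, and the proof that the resulting matrix is asymptotically Gaussian for all $\alpha$ up to $e$.

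### C. Notations and Outline

The Euclidean norm is $\|\cdot\|$, and $\odot$ is the entrywise product. The $i$th column of $A$ is $a_i$, and $A_T$ consists of the columns indexed by $T$. The projection onto $u^\perp$ is $\Pi_u^\perp$. The law of a standard Gaussian $n\times m$ matrix is $Q$. We put $\psi(t)=t-1-\ln t$, which decreases on $(0,1]$, and

$$J(\alpha,\tau)=\alpha\,\psi(1/\alpha+\tau^2).$$

Thus $J(\alpha,0)=J(\alpha)$, which increases from $0$ to $1$ on $[1,e]$.

A *decoder* is a measurable map $\mathcal D(A,b,\epsilon)$. We use three properties.

- It is *exact* for $A$ if $\mathcal D(A,Ax,0)=x$ for every $s$-sparse $x$.
- It is *$K$-stable* for $A$ if $\|\mathcal D(A,Ax+w,\epsilon)-x\|\le K\epsilon/\sqrt n$ for every $s$-sparse $x$ and all $\|w\|\le\epsilon$.
- It is *homogeneous* if $\mathcal D(A,tb,0)=t\mathcal D(A,b,0)$ for all $t>0$.

Running time counts real arithmetic operations, comparisons and Gaussian draws.

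Section II states the hypothesis and explains the idea. Section III gives the reduction and Section IV analyzes it. Section V examines the hypothesis, and Section VI concludes. Two proofs are in the appendices.

## II. Main Idea of the Reduction

### A. Motivation

Suppose that $B\in\mathbb R^{N\times d}$ has a sparse null vector $v\ge0$. Consider the system

$$Bz=0,\qquad \mathbf 1^Tz=1 .$$

Every solution has $\|z\|_1\ge1$, with equality exactly when $z\ge0$. The $\ell_1$ minimizers therefore form a polytope that contains $v/\|v\|_1$, and the $\ell_1$ norm gives no indication of where that point lies. This is the situation of [1, Remark 3].

Because of its row of ones, this system looks very different from a Gaussian one. Nevertheless, we will hide it in a matrix that no test can distinguish from a Gaussian matrix.

### B. The Planted Sparse Vector Problem

**Definition 1.** Let $\mathcal V_\eta$ be the set of unit vectors $v\in\mathbb R^d$ with exactly $s$ nonzero entries and

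$$\|v\|_\infty\le 2/\sqrt s,\qquad \sum_i v_i\ge(1-\eta)\sqrt s .$$

For $0\le\tau<1$, an *instance with spike $v$* is a matrix $B\in\mathbb R^{N\times d}$ with independent rows of law $N(0,I-(1-\tau^2)vv^T)$.

For $\tau=0$, the null space of $B$ is a random subspace containing $v$. Finding sparse vectors in such subspaces goes back to [20]. For $\tau>0$, the instance is a negatively spiked Wishart model.

**Hypothesis H($\tau$).** Fix any $\eta,c,C>0$. Let $d\to\infty$ along any sequence, with $(\ln d)^4\le s\le\sqrt d$ and $N\le Cs\ln d$. No polynomial-time algorithm succeeds with probability at least $c$ for every $v\in\mathcal V_\eta$. For $\tau=0$, success means returning $v$. For $\tau>0$, it means returning a unit vector $\hat v$ with $\langle\hat v,v\rangle\ge c$.

This hypothesis is unproved. Only Corollary 1 uses it.

### C. The Main Idea

The following calculation is only a guide to the proof. Let $x$ have $s$ entries equal to $\pm1/\sqrt s$, suppose that $\|Ax\|^2=\lambda n$, and put $u=Ax/\|Ax\|$. On the support, the average of $\operatorname{sign}(x_i)\langle a_i,u\rangle$ is

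$$\sqrt{\lambda n/s}\approx\sqrt{2\alpha\lambda L}.$$

About $s(m/s)^{1-\alpha\lambda}$ unrelated columns have a similar correlation with $u$. If $\lambda<1/\alpha$, they far outnumber the support. On all these columns the row $u^TA$ is nearly constant up to signs, and the rows orthogonal to $u$ annihilate $x$. The decoder thus faces the system of Section II-A.

A typical signal has $\lambda\approx1$. However, a given signal has $\lambda\approx1/\alpha$ with probability about $e^{-n\psi(1/\alpha)/2}\approx e^{-J(\alpha)sL}$, and there are about $e^{sL}$ supports. Such signals should therefore exist when $J(\alpha)<1$, that is, when $\alpha<e$. A uniform decoder has to recover them too.

## III. Implementation of the Reduction

### A. Choice of the Parameters

Fix $\eta\in(0,1/4)$ and define

$$\theta=\sqrt{2(1-2\eta)L},\qquad \mathcal I=[\theta,\theta+1],\qquad p=\Pr\{N(0,1)\in\mathcal I\}.$$

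We have $\ln(1/p)\le(\theta+1)^2/2+1$. Hence, for large $L$,

$$p\ge e^{-(1-3\eta/2)L},\qquad (\theta+1)^2\le2L. \tag{1}$$

### B. The Final Algorithm

**Algorithm 1.** The input is $B\in\mathbb R^{(n-1)\times d}$, where $s\le d\le se^{\eta L}$.

1. Draw $m-s$ standard Gaussian numbers, and $s$ more conditioned to lie in $\mathcal I$. Shuffle them to form $r\in\mathbb R^m$.
2. Let $\Lambda=\{i:r_i\in\mathcal I\}$. Abort if $|\Lambda|<d$. Otherwise, draw a uniform injection $\pi:\{1,\dots,d\}\to\Lambda$.
3. Form $\tilde B\in\mathbb R^{(n-1)\times m}$ by placing column $j$ of $B$ at position $\pi(j)$. Fill the other columns with independent $N(0,1)$ entries.
4. Draw uniform signs $\beta\in\{\pm1\}^m$ and a Haar orthogonal matrix $O$. Let $u$ be the first column of $O$, and set
$$A=O\begin{bmatrix}r^T\\ \tilde B\end{bmatrix}\operatorname{diag}(\beta).$$
5. Compute $\hat x=\mathcal D(A,u,\epsilon)$ with $\epsilon=\tau\sqrt{\alpha(1+\eta)/(1-4\eta)}$.
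6. Return the vector $(\beta_{\pi(j)}\hat x_{\pi(j)})_{j\le d}$, normalized to a unit vector $\hat v$ if it is nonzero.

Rejection sampling in Step 1 takes $s/p\le m$ draws on average. Apart from the one decoder call, the cost is therefore polynomial in $m$.

To describe the matrix produced, fix $v\in\mathcal V_\eta$ and define the *planted model* $P$ as follows. Draw $\omega$, consisting of a uniform injection of $\operatorname{supp}v$ into $\{1,\dots,m\}$ and independent uniform signs $\beta$. Let $S$ be the image of the injection, let $\tilde v\in\mathbb R^m$ be the transported vector, and put $x=\beta\odot\tilde v$. Draw an independent uniform unit vector $u\in\mathbb R^n$. Given $(\omega,u)$:

- The numbers $r_i=\beta_i\langle a_i,u\rangle$ are independent standard Gaussians, conditioned to lie in $\mathcal I$ when $i\in S$.
- Independently, the $n-1$ rows of $A$ in an orthonormal basis of $u^\perp$ are independent with law $N(0,I-(1-\tau^2)xx^T)$.

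**Lemma 1.** *On an instance with spike $v$, Algorithm 1 aborts with probability $o(1)$. On the event that it does not abort, the law of $(\omega,u,A)$ is the restriction of $P$ to $\{|\Lambda|\ge d\}$.*

*Proof.* The vector $r$ has the same law in both constructions. Under $P$, the joint density of $r$ and the injection is proportional to the standard Gaussian density of $r$ times $\mathbb 1\{S\subseteq\Lambda\}$. Given $r$, the injection is thus uniform among injections into $\Lambda$. The same is true of the restriction of $\pi$ to $\operatorname{supp}v$. The conditional laws of the other rows agree by construction.

By (1), $\mathbb E|\Lambda|\ge mp\ge se^{3\eta L/2}$, which tends to infinity and eventually exceeds $2d$. The variance of $|\Lambda|$ is at most its mean. Chebyshev's inequality completes the proof. ∎

Under $P$, let $R=u^TAx=\sum_ir_i\tilde v_i$. Definition 1 gives

$$((1-\eta)\theta-1)\sqrt s\le R\le(\theta+1)\sqrt s .$$

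Since $(1-\eta)^2(1-2\eta)>1-4\eta$, for large $L$ we have

$$R>0,\qquad (1-4\eta)\,n/\alpha\le R^2\le n/\alpha. \tag{2}$$

Moreover, $\|\Pi_u^\perp Ax\|^2$ has law $\tau^2\chi^2_{n-1}$. The event

$$\mathcal F=\big\{(1-\eta)\tau^2n\le\|\Pi_u^\perp Ax\|^2\le(1+\eta)\tau^2n\big\}$$

therefore has probability at least $1-e^{-c_1n}$ for some $c_1=c_1(\eta)>0$. For $\tau=0$ it has probability one.

## IV. Theoretical Analysis

We first record what $\ell_1$ minimization achieves. The thresholds $\alpha=1$ and $\alpha=e$ are due to [2]. Appendix A derives the form needed here from standard conic geometry.

**Proposition 1.** *Let $\alpha>1$. For each fixed $x$ with $s$ nonzero entries, $\ell_1$ minimization fails with probability at most $\exp(-J(\alpha)sL+C_\alpha s)$. If $\alpha>e$, it is exact with probability tending to one.*

Call $(\alpha,\tau)$ *admissible* if

$$1/\alpha+\tau^2<1\qquad\text{and}\qquad J(\alpha,\tau)<1 .$$

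For $\tau=0$, this means $1<\alpha<e$. Pad $v$ with zeros to length $m$, and let $\varphi_v(A)$ be the fraction of its signed permutations $x$ for which $\mathcal D(A,Ax,0)\ne x$.

**Theorem 1.** *Let $(\alpha,\tau)$ be admissible. Each statement below holds for every sufficiently small fixed $\eta>0$ as $m/s\to\infty$. It holds uniformly over decoders, over $s\le d\le s(m/s)^\eta$, and over spikes $v\in\mathcal V_\eta$.*

*(a) If $\tau=0$, then Algorithm 1 satisfies*
$$\Pr\{\hat v=v\}\ge Q\{\mathcal D\text{ is exact for }A\}-o(1).$$

*(b) If $\tau=0$, $\kappa>J(\alpha)$ and $\mathcal D$ is homogeneous, then*
$$\Pr\{\hat v=v\}\ge Q\{\varphi_v(A)\le e^{-\kappa sL}\}-o(1).$$

*(c) If $\tau>0$ and $K\tau<1$, then for some constant $c>0$,*
$$\Pr\{\langle\hat v,v\rangle\ge c\}\ge Q\{\mathcal D\text{ is $K$-stable for }A\}-o(1).$$

The decoder is assumed to work only on some set of Gaussian matrices. The main task is therefore to show that the planted matrix is Gaussian up to a vanishing error. The next theorem, proved in Appendix B, does this.

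**Theorem 2.** *Let $(\alpha,\tau)$ be admissible and let $\zeta>0$. For every sufficiently small fixed $\eta>0$, the following holds as $L\to\infty$, uniformly in $s$ and $v\in\mathcal V_\eta$. The measure $P\{A\in\cdot\,,\ \mathcal F\mid\omega\}$ has a density $\ell_\omega$ with respect to $Q$, and*

$$\ell_\omega\le e^{(J(\alpha,\tau)+\zeta)sL}. \tag{3}$$

*The average $Z=\mathbb E_\omega\ell_\omega$ satisfies $\mathbb E_Q(Z-1)^2\to0$. In particular, the total variation distance between $Q$ and the law of $A$ under $P$ tends to zero.*

*Proof of Theorem 1.* By Lemma 1, we may work under $P$ at a cost of $o(1)$. By Theorem 2, every event determined by $A$ has the same probability under $P$ and $Q$, up to $o(1)$. The right-hand side given to the decoder is

$$u=A(x/R)+w,\qquad w=-\Pi_u^\perp Ax/R. \tag{4}$$

(a) Here $w=0$. A decoder that is exact for $A$ returns $x/R$, and Step 6 returns $v$.

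(b) Let $G=\{\varphi_v(A)\le e^{-\kappa sL}\}$ and take $\zeta<\kappa-J(\alpha)$. The vector $x$ is uniform over the signed permutations of the padded $v$. By (3),

$$
\begin{aligned}
P\{G,\ \mathcal D(A,Ax,0)\ne x\}
&=\mathbb E_Q\big[\mathbb 1_G\,\mathbb E_\omega\,\ell_\omega\mathbb 1\{\mathcal D(A,Ax,0)\ne x\}\big]\\
&\le e^{(J(\alpha)+\zeta-\kappa)sL}\to0 .
\end{aligned}
$$

On the rest of $G$, homogeneity gives $\hat x=x/R$.

(c) On $\mathcal F$, (2) and (4) give $\|w\|\le\epsilon$. If the decoder is $K$-stable for $A$, then

$$\|R\hat x-x\|\le \frac{RK\epsilon}{\sqrt n}\le K\tau\sqrt{\frac{1+\eta}{1-4\eta}}=:q .$$

For small $\eta$ we have $q<1$. Since $\|x\|=1$, it follows that $\hat x\neq0$ and $\langle\hat x,x\rangle\ge\sqrt{1-q^2}\,\|\hat x\|$. Restricting to the image of $\pi$ preserves this inner product and does not increase the norm. Thus $\langle\hat v,v\rangle\ge\sqrt{1-q^2}$. ∎

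Let $\lambda_\alpha$ be the solution of $\alpha\psi(\lambda)=1$ in $(0,1)$. Then $\lambda_\alpha\le1/\alpha$ exactly when $\alpha\le e$.

**Corollary 1.** *In each case below there is $a>0$, depending only on the stated constants, such that the conclusion holds for every polynomial-time decoder when $m\to\infty$ and $(\ln m)^4\le s\le m^a$.*

*(a) Assume H(0) and let $\alpha<e$. The probability that the decoder is exact tends to zero.*

*(b) Assume H(0), and let $1<\alpha<e$ and $\kappa>J(\alpha)$. If the decoder is homogeneous, there is a sequence of $s$-sparse vectors $v$ for which $\varphi_v(A)>e^{-\kappa sL}$ with probability tending to one.*

*(c) Assume H($\tau$) for all $\tau\in(0,1)$, and let $K^2(\lambda_\alpha-1/\alpha)<1$. The probability that the decoder is $K$-stable tends to zero. For $\alpha\le e$, this applies to every constant $K$.*

*Proof.* A decoder for $\alpha\le1$ gives one for $\alpha=2$ by ignoring rows. This changes $K$ by at most a constant factor. We may therefore assume $\alpha>1$.

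Take $\tau=0$ in (a) and (b). In (c), choose $\tau$ with

$$\max(0,\lambda_\alpha-1/\alpha)<\tau^2<\min(K^{-2},1-1/\alpha).$$

In every case $(\alpha,\tau)$ is admissible. Take $\eta$ from Theorem 1, and set $a=\eta/3$ and $d=\lfloor m^\eta\rfloor$. For large $m$,

$$(\ln d)^4\le s\le\sqrt d,\qquad d\le s(m/s)^\eta,\qquad n-1\le(3\alpha/\eta)\,s\ln d .$$

Algorithm 1 runs in time polynomial in $d$. By the hypothesis, the infimum of its success probability over $v\in\mathcal V_\eta$ tends to zero. The three parts of Theorem 1 now give the three conclusions. ∎

*Remark 1.* By Proposition 1 and Markov's inequality, $\ell_1$ minimization has $\varphi_v(A)\le e^{-\kappa sL}$ with probability tending to one, for every $v$ and every $\kappa<J(\alpha)$. Parts (a) and (b) are therefore sharp for $(\ln m)^4\le s\le m^{o(1)}$.

*Remark 2.* Implicit differentiation gives $\lambda_\alpha-1/\alpha\sim(\alpha-e)/(e(e-1))$ as $\alpha\downarrow e$. Part (c) thus forces

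$$K\ge(1-o(1))\sqrt{e(e-1)/(\alpha-e)} .$$

We do not claim that this bound is attained.

*Remark 3.* The corollary applies to SCSA with any penalty, initialization and continuation schedule, provided that the total running time is polynomial. The hard signals have nearly equal amplitudes, like the Rademacher signals in Experiment 4 of [1]. They are too rare to be found by random trials when $\alpha>1$ and the dimensions are large.

## V. Scope of the Hypothesis

### A. Evidence

For $d\ge s^2$, the polynomial-time methods known to us need $N$ of order $s^2$, up to logarithmic factors. The standard low-degree calculation points the same way; compare [12], [15].

To see this in our setting, draw the spike from any permutation-invariant law on $\mathcal V_\eta$, and let $v,v'$ be independent draws. By the formula of [18], the squared norm of the degree-$D$ likelihood ratio against a standard Gaussian matrix is

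$$\sum_{0\le j\le D/2}\binom{N/2+j-1}{j}(1-\tau^2)^{2j}\,\mathbb E\langle v,v'\rangle^{2j}.$$

The case $\tau=0$ is understood by continuity. If the two supports share $k$ indices, then $|\langle v,v'\rangle|\le4k/s$. When $s^2\le d$, all factorial moments of $k$ are at most one, so $\mathbb Ek^{2j}\le(2j)^{2j}$. The sum is thus at most $\sum_j(16ND^2/s^2)^j$. This tends to one for $D=o(s/\sqrt N)$, which in the range of the hypothesis includes degrees much larger than $\ln d$.

This is evidence, not a proof. Lattice reduction can defeat low-degree predictions in noiseless problems with discrete amplitudes [21]. For this reason $\mathcal V_\eta$ allows unknown real amplitudes, and Corollary 1(c) uses only instances with constant noise. We do not know how to derive H($\tau$) from planted clique or from worst-case assumptions.

### B. Spikes with Unknown Signs

Sparse PCA is often posed with unknown signs. The reduction extends to that form at the cost of more rows.

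**Proposition 2.** *Let $v$ be a unit vector with $s$ nonzero entries, of magnitudes in $[1/(2\sqrt s),2/\sqrt s]$, and with $\|v\|_1\ge(1-\eta/2)\sqrt s$. From $Ms^2$ rows, one can compute $d$ sign vectors in polynomial time with the following property. With probability at least $1-256/(\eta M(1-\tau^2)^2)$, one of them maps $v$ or $-v$ into $\mathcal V_\eta$ by entrywise multiplication.*

*Proof.* Let $b_i$ denote the columns. For each $j$, form the vector with entry $1$ at $j$ and entry $-\operatorname{sign}\langle b_i,b_j\rangle$ at each $i\ne j$.

Fix $j$ in the support. For any other $i$ in the support, $\langle b_i,b_j\rangle$ has mean $-Ms^2(1-\tau^2)v_iv_j$ and variance at most $2Ms^2$. By Chebyshev's inequality, the computed sign differs from $\operatorname{sign}(v_iv_j)$ with probability at most $32/(M(1-\tau^2)^2)$. By Markov's inequality, there are at most $\eta s/8$ errors with the stated probability. Each error lowers the sum of the entries by at most $4/\sqrt s$ from its ideal value $\|v\|_1$. ∎

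Applying each sign vector to the columns of fresh rows and running Algorithm 1 gives a list of $d$ candidates. A decoder below $2e$ would thus solve the signed problem, in this list sense, from $O(s^2+s\ln d)$ rows. For $d\ge s^3$, the polynomial-time methods known to us need order $s^2\ln d$.

### C. Larger Sparsity

Theorem 1 holds for all $s=o(m)$, but for large $s$ it requires $d<s^2$, outside the range of H($\tau$). The nonzero mean of the spike can then make detection easy, although we know no efficient way to recover the spike when $N\ll\min(d,s^2)$. The usual remedy is to center the spike, as in [22]. The reduction tolerates this change for decoders with exponentially small failure probability.

**Proposition 3.** *In Theorem 1(c), take $d=\lfloor se^{\eta L}\rfloor$, and suppose that the decoder is $K$-stable with probability at least $1-e^{-c_2n}$ for some $c_2>0$. Let $\bar v$ be the unit vector proportional to $\mathbf 1_U-(s/d)\mathbf 1$, where $|U|=s$. On an instance with spike $\bar v$, Algorithm 1 achieves $\langle\hat v,\bar v\rangle\ge c/2$ with probability tending to one.*

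*Proof.* Put $v=\mathbf 1_U/\sqrt s$, so that $\langle v,\bar v\rangle=\sqrt{1-s/d}$. Let $\mathcal E$ be the event that the algorithm does not abort and $\langle\hat v,v\rangle<c$. With spike $v$, the proof of Theorem 1(c) and the Cauchy–Schwarz inequality give

$$\Pr\nolimits_v(\mathcal E)\le e^{-c_1n}+(e^{-c_2n}\,\mathbb E_QZ^2)^{1/2}\le e^{-c_3n}$$

for some $c_3>0$. The relative entropy between the instances with spikes $\bar v$ and $v$ is

$$\frac{n-1}{2}\cdot\frac{(1-\tau^2)^2}{\tau^2}\cdot\frac sd=o(n).$$

Data processing yields $\Pr_{\bar v}(\mathcal E)\le(o(n)+\ln2)/(c_3n)\to0$. The abort probability does not depend on the input, and $\|v-\bar v\|\to0$. ∎

## VI. Conclusion

Below $2e\,s\ln(m/s)$ measurements, uniform recovery with a Gaussian matrix contains the problem of finding the sparsest point among many tied $\ell_1$ minimizers. If that planted problem is hard, then for very sparse signals $\ell_1$ minimization has the optimal uniform threshold among efficient decoders, and the optimal worst-case error exponent among efficient homogeneous ones. In this regime, a gain in the leading constant by concave continuation must use further information, such as unequal amplitudes. The exact efficient uniform threshold at a fixed ratio $s/m$ is not determined here.

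## Appendix A: Proof of Proposition 1

Let $\mathcal C$ be the descent cone of the $\ell_1$ norm at $x$. It is polyhedral and is not a subspace. Recovery fails exactly when $\mathcal C\cap\ker A\ne\{0\}$. Let $\nu_0,\dots,\nu_m$ be the conic intrinsic volumes of $\mathcal C$, and let $\mathcal C^\circ$ be its polar. We use two facts [23], [24]:

- The Crofton formula states that $Q\{\mathcal C\cap\ker A\ne\{0\}\}=2(\nu_{n+1}+\nu_{n+3}+\cdots)$.
- For $g\sim N(0,I_m)$, the law of $\operatorname{dist}^2(g,\mathcal C^\circ)$ is the mixture of the laws $\chi_k^2$ with weights $\nu_k$.

Put $\gamma=(1-1/\alpha)/2$, so that $\mathbb Ee^{\gamma\chi_k^2}=\alpha^{k/2}$. The failure probability is at most

$$2\alpha^{-n/2}\sum_k\nu_k\alpha^{k/2}=2\alpha^{-n/2}\,\mathbb Ee^{\gamma\operatorname{dist}^2(g,\mathcal C^\circ)} .$$

Let $t=\sqrt{2L}$. Since $t\,\partial\|x\|_1\subseteq\mathcal C^\circ$,

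$$\operatorname{dist}^2(g,\mathcal C^\circ)\le\sum_{x_i\ne0}(g_i-t\operatorname{sign}x_i)^2+\sum_{x_i=0}(|g_i|-t)_+^2 .$$

Gaussian integration, with $(t+y)^2\ge t^2+y^2$ for $y\ge0$ in the second bound, gives

$$\mathbb Ee^{\gamma(g_i-t)^2}=\sqrt\alpha\,e^{(\alpha-1)L},\qquad \mathbb Ee^{\gamma(|g_i|-t)_+^2}\le1+\sqrt\alpha\,e^{-L}.$$

The failure probability is therefore at most $2\alpha^{s/2}e^{\sqrt\alpha s}e^{-J(\alpha)sL}$.

The cone depends only on the signed support, and there are at most $(2e)^se^{sL}$ signed supports of size $s$. Success on all of them gives the null space property of order $s$. A union bound finishes the proof when $J(\alpha)>1$. ∎

## Appendix B: Proof of Theorem 2

We begin with a bound on two correlated small-ball events.

**Lemma 2.** *Let $x,x'$ be unit vectors, $t=|\langle x,x'\rangle|$ and $0<\mu<1$. Then*

$$Q\{\|Ax\|^2\le\mu n,\ \|Ax'\|^2\le\mu n\}\le\exp\Big(-\frac n2(2-t)\psi(\mu)\Big).$$

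*Proof.* For $q\ge0$, the Chernoff bound for $\|Ax\|^2+\|Ax'\|^2$ shows that the probability is at most

$$e^{q\mu n}\big[(1+q(1+t))(1+q(1-t))\big]^{-n/2}.$$

Set $k_0=1/\mu-1$, $q=k_0/(1+t)$ and $z=(1-t)/(1+t)$. The bound becomes $\exp(-\frac n2[h(1)+h(z)])$, where

$$h(y)=\ln(1+k_0y)-k_0\mu y .$$

We have $h(0)=0$ and $h(1)=\psi(\mu)$. The ratio $h'(y)/(1-y)=k_0^2\mu/(1+k_0y)$ decreases on $(0,1)$. Hence so does its weighted average $h(y)/(y-y^2/2)$. It follows that

$$h(z)\ge(2z-z^2)\,h(1)\ge\frac{2z}{1+z}\,h(1)=(1-t)\psi(\mu).\qquad∎$$

**Constants.** Write

$$\lambda=1/\alpha+\tau^2,\qquad J=\alpha\psi(\lambda),\qquad C_0=48\alpha,\qquad c_0=1/(8C_0).$$

Admissibility gives $\alpha>1$ and $J<1$. By decreasing $\zeta$, we may assume that $5\zeta<(1-J)c_0$. Put $\lambda_-=(1-4\eta)\lambda$ and $\lambda_+=\lambda+\eta$. Take $\eta$ so small that

$$\lambda_+<1,\quad 2\sqrt{2\eta}\le\zeta,\quad \alpha\psi(\lambda_-)+5\eta<J+\zeta,\quad \alpha\psi(\lambda_+)>J-\zeta. \tag{5}$$

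**Step 1: the density bound.** Fix $\omega$. Let $\tilde P$ be the planted model with the conditioning on $\mathcal I$ removed. Then $P$ is dominated by $p^{-s}$ times the restriction of $\tilde P$ to the event that (2) holds. By (1), $p^{-s}\le e^{sL}$.

Under $\tilde P$, the matrix $A(I-xx^T)$ has the same law as under $Q$ and is independent of $(u,Ax)$. Also,

$$Ax=Ru+\tau\,\Pi_u^\perp g,$$

where $R\sim N(0,1)$, $g\sim N(0,I_n)$ and $u$ are independent. After restriction to (2) and $\mathcal F$, the law of $Ax$ is still rotation invariant. The density of the restricted law of $A$ with respect to $Q$ is therefore the ratio of the two densities of $\|Ax\|^2$.

On the restricted event, $\|Ax\|^2\in[\lambda_-n,\lambda_+n]$. The density of $R^2$ restricted to (2) is at most $e^{-(1-4\eta)sL}$. Adding the independent variable $\tau^2\|\Pi_u^\perp g\|^2$, restricted to $\mathcal F$, preserves this bound.

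By Stirling's formula, the $\chi_n^2$ density at $yn$ is at least $e^{-n\psi(y)/2}/(5\sqrt n)$ for $0<y\le1$. Thus $\ell_\omega$ exists and is at most $5\sqrt n\,e^{4\eta sL+n\psi(\lambda_-)/2}$. By (5), for large $L$,

$$\ell_\omega\le e^{(J+\zeta)sL}\,\mathbb 1\{\|Ax\|^2\le\lambda_+n\}. \tag{6}$$

This proves (3).

We next bound $\mathbb E_QZ^2=\mathbb E_{\omega,\omega'}\mathbb E_Q\ell_\omega\ell_{\omega'}$, where $\omega'$ is an independent copy of $\omega$. Put $T=S\cap S'$. A union bound gives

$$\Pr\{|T|=k\}\le\binom sk e^{-kL}. \tag{7}$$

**Step 2: overlaps $k>c_0s$.** By Definition 1, $v$ is within distance $\sqrt{2\eta}$ of the flat positive unit vector on its support. Hence

$$t=|\langle x,x'\rangle|\le k/s+2\sqrt{2\eta}\le k/s+\zeta .$$

By (5), (6) and Lemma 2,

$$\mathbb E_Q\ell_\omega\ell_{\omega'}\le e^{[2(J+\zeta)-(2-t)(J-\zeta)]sL}\le e^{JkL+5\zeta sL}.$$

By (7), these overlaps contribute at most

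$$2^s\exp\big(-[(1-J)c_0-5\zeta]\,sL\big)=o(1).$$

**Step 3: a bound for $k\le c_0s$.** The density $\ell_\omega$ depends only on $A_S$, and the columns are independent under $Q$. Therefore

$$\mathbb E_Q\ell_\omega\ell_{\omega'}=\mathbb E_Q\big[\mathbb E_Q(\ell_\omega\mid A_T)\,\mathbb E_Q(\ell_{\omega'}\mid A_T)\big].$$

Dropping the restriction to $\mathcal F$ gives $\mathbb E_Q(\ell_\omega\mid A_T)\le\mathbb E_uH_{\omega,u}$, where $H_{\omega,u}$ is the density of $A_T$ given $(\omega,u)$, relative to $Q$.

To write this density, put $y=\sqrt{1-\tau^2}\,x_T$, so that $\|y\|^2\le4k/s\le1/2$. The density of $N(0,I-yy^T)$ relative to $N(0,I)$ is

$$G_y(z)=(1-\|y\|^2)^{-1/2}\exp\Big(-\frac{\langle y,z\rangle^2}{2(1-\|y\|^2)}\Big).$$

With $f=\mathbb 1_{\mathcal I}/p$ and any orthonormal basis $(o_l)$ of $u^\perp$,

$$H_{\omega,u}=\prod_{i\in T}f(\beta_i\langle a_i,u\rangle)\prod_{l=1}^{n-1}G_y(A_T^To_l).$$

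Fix $u,u'$. Write $\rho=\langle u,u'\rangle$, $\sigma_i=\beta_i\beta_i'$ and

$$X=\langle x,x'\rangle=\sum_{i\in T}\sigma_i\tilde v_i\tilde v_i',$$

so that $|X|\le4k/s\le1/2$. Choose the two bases to share $n-2$ vectors orthogonal to both $u$ and $u'$. We bound the three kinds of factors in $\mathbb E_QH_{\omega,u}H_{\omega',u'}$.

First, each shared vector contributes the independent factor $\mathbb EG_yG_{y'}=(1-\langle y,y'\rangle^2)^{-1/2}$. Together these give at most $e^{nX^2}$.

Second, the two remaining $G$ factors have product at most $(1-4k/s)^{-1}$ pointwise.

Third, the $f$ factors separate over the columns. For column $i$, they are evaluated at a standard Gaussian pair with correlation $\sigma_i\rho$. At a point $(r,r')$ with positive coordinates, the density of a pair with correlation $\varrho\in(-1,1)$, relative to an independent pair, is

$$\frac{1}{\sqrt{1-\varrho^2}}\exp\frac{2\varrho rr'-\varrho^2(r^2+r'^2)}{2(1-\varrho^2)}\le\frac{e^{\varrho rr'}}{\sqrt{1-\varrho^2}} .$$

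Here we used $r^2+r'^2\ge2rr'$ and $\varrho/(1+\varrho)\le\varrho$. The $f$ factors therefore contribute at most

$$(1-\rho^2)^{-k/2}\,\mathbb E_\xi e^{\rho Y},\qquad Y=\sum_{i\in T}\sigma_i\xi_i .$$

The $\xi_i$ are independent, and each is a product of two independent standard Gaussians conditioned on $\mathcal I$. By (1), $0\le\xi_i\le2L$.

The density of $\rho$ is at most $\sqrt{n/2\pi}\,(1-\rho^2)^{(n-3)/2}$. Put $n'=n-k-3=(1-o(1))n$. Using $1-\rho^2\le e^{-\rho^2}$,

$$\mathbb E_\rho\big[(1-\rho^2)^{-k/2}e^{\rho Y}\big]\le\sqrt{n/n'}\;e^{Y^2/(2n')}\le(1+o(1))\,e^{Y^2/n}.$$

Altogether,

$$\mathbb E_Q\ell_\omega\ell_{\omega'}\le\frac{1+o(1)}{1-4k/s}\;\mathbb E_\xi\exp\big(nX^2+Y^2/n\big). \tag{8}$$

Given the two injections and $\xi$, both $\sqrt nX$ and $Y/\sqrt n$ are weighted sums of the $k$ independent signs $\sigma_i$. Their squared coefficients are at most $16n/s^2$ and $4L^2/n$, respectively. Both bounds are at most $C_0L/s$.

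**Step 4: overlaps $se^{-L/2}<k\le c_0s$.** The exponent in (8) is at most $2C_0Lk^2/s\le kL/4$, and the prefactor is at most $3$. By (7),

$$\Pr\{|T|=k\}\le(es/k)^ke^{-kL}\le e^{k(1-L/2)}.$$

These overlaps contribute at most $3\sum_{k\ge1}e^{k(1-L/4)}=o(1)$.

**Step 5: overlaps $k\le se^{-L/2}$.** Here we average (8) over the signs. Let $W$ be a weighted sum of independent signs with variance $V<1/4$, and let $g$ be an independent standard Gaussian. Then

$$\mathbb Ee^{2W^2}=\mathbb Ee^{2gW}\le\mathbb Ee^{2Vg^2}=(1-4V)^{-1/2}.$$

Both sums in (8) have variance at most $C_0Le^{-L/2}=o(1)$. By the Cauchy–Schwarz inequality, the average of (8) is at most $1+o(1)$.

Steps 2, 4 and 5 give $\mathbb E_QZ^2\le1+o(1)$. Since $\mathbb E_QZ=P(\mathcal F)=1-o(1)$, we obtain $\mathbb E_Q(Z-1)^2\to0$. The total variation distance is at most $\mathbb E_Q|Z-1|+P(\mathcal F^c)$, which tends to zero. ∎
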